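# Sharp Global Guarantees for Black-Box Leader-Follower Pricing Problems and Applications

Claude

*Autonomous unpublished manuscript*

**Abstract**

A leader posts $n$ linear prices, observes only her followers' decisions, and wants to maximize her revenue. We determine how close she can come to the global optimum without making exponentially many offers. For an unconstrained follower whose cost is smooth and strongly convex, with known constants and condition number $\kappa>1$, the answer is the factor

$$\alpha(\kappa)=\frac{\sqrt\kappa+1}{\sqrt\kappa-1}\,\ln\frac{\kappa+3\sqrt\kappa}{3\sqrt\kappa+1}.$$

A deterministic method earns $(1-\varepsilon)/\alpha(\kappa)$ of the optimum after $O(\kappa^2/\varepsilon)$ offers, whatever $n$ is. Every fixed smaller factor requires $e^{\Omega(n)}$ offers, even with randomization. For Nash followers who satisfy the corresponding contraction condition but need not have a potential, the exact factor is $(\sqrt\kappa+1)^2/(4\sqrt\kappa)$. We also treat a follower with known convex constraints, and apply the results to multi-market Stackelberg-Nash-Cournot models with linear demand and linear leader cost.

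**Key words:** *Leader-follower equilibrium, black-box follower, global optimization, query complexity, oligopoly*

## 1 Introduction

In a leader-follower problem, one player commits to a decision and the others react optimally. An equilibrium requires the leader's decision to be globally optimal given that reaction. Her problem is usually nonconvex even when every follower's problem is convex. In pricing and oligopoly models there is a second difficulty: the followers' costs are private, so the leader can learn about them only by making offers and watching the reactions.

Mersha and Dempe [11] applied direct search to bilevel programs. Zhang and Lin [21] proposed a distributed version for black-box objectives, in which the players exchange tentative decisions, and tested it on a hospital reimbursement model and on oligopolies with one and three followers. Later work includes the inexact direct search and derivative free methods of Diouane et al. [5] and Cesaroni et al. [4], and the zeroth-order methods of Maheshwari et al. [9], Masiha et al. [10] and Fischer and Paccagnan [7]. All these analyses are local. Even in a one-dimensional pricing problem, a strict local maximizer may earn only about $4/\kappa$ of the equilibrium payoff, where $\kappa$ is the follower's condition number (Remark 2.3).

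Global results are known under additional structure. Roth, Ullman and Wu [17] maximize profit from observed purchases when it is concave in the purchased bundle, as happens for homogeneous valuations. Ji, Mehta and Telgarsky [8] treat separable valuations and costs. For indivisible items and networks, Balcan, Blum and Mansour [2] and Briest, Hoefer and Krysta [3] obtain factors logarithmic in the instance size by varying a single common price. We know of no earlier sharp guarantee for general smooth strongly convex followers.

This paper asks how much of the equilibrium payoff can be secured by exchanging tentative decisions, when the leader's payoff is the revenue from linear prices. The answer is given by two constants:

$$\alpha(\kappa)=\frac{\sqrt\kappa+1}{\sqrt\kappa-1}\,\ln\frac{\kappa+3\sqrt\kappa}{3\sqrt\kappa+1},\qquad \beta(\kappa)=\frac{(\sqrt\kappa+1)^2}{4\sqrt\kappa}. \tag{1.1}$$

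As $\kappa\to\infty$, we have $\alpha=\frac12\ln\kappa-\ln 3+o(1)$ and $\beta\sim\sqrt\kappa/4$. Our contributions are the following. In (a) and (b), the followers are unconstrained and satisfy Assumption 2.1, and the prices range over a closed convex cone. The lower bounds hold for the cones $\mathbb R^n$ and $\mathbb R^n_+$.

(a) For one follower, or followers with a potential, the factor $\alpha$ is approached with a number of offers independent of the dimension (Theorem 4.2). Every smaller factor needs exponentially many offers (Theorem 5.3).

(b) For general Nash followers, the same two statements hold with $\beta$ (Theorems 4.4 and 5.3).

(c) Suppose one follower is confined to a known convex set that contains the origin and a ball. Then polynomially many offers give a factor below $\alpha+\frac12$, up to an additive error. For nonnegative quantities the sharp factor is again $\alpha$ (Theorem 4.3 and Remark 5.4).

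(d) In a multi-market oligopoly with linear demand, linear leader cost and $J$ followers with arbitrary closed convex costs, the sharp factor is $\alpha(J+1)$ (Corollary 6.1).

The main new tool is a concave-convex function which bounds the revenue from above and whose gradient is obtained from two offers. Its saddle point identifies a ray of prices, and a search along that ray completes the method. Searching over multiples of a price vector follows [2, 3]. The use of an auxiliary objective is akin to the non-oblivious search of Filmus and Ward [6]. The lower bounds hide a random direction in the manner of Nemirovski and Yudin [15], and play the role of Vondrák's symmetry gap [19] in submodular maximization.

Section 2 describes the model and Section 3 the methods. Sections 4 and 5 prove the guarantees and their optimality. Section 6 treats oligopolies.

## 2 The Leader-Follower Problem

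### 2.1 The model

The leader chooses $x$ in a closed convex cone $\mathcal X\subset\mathbb R^n$. Its components are prices net of her constant unit costs. The quantity vector $y\in\mathbb R^n$ is divided into blocks, one for each follower, and follower $i$ solves

$$\min_{y_i}\ g_i(y_i,y_{-i})+\langle x_i,y_i\rangle . \tag{2.1}$$

Here $g_i$ is differentiable in $y_i$, and we put $G(y)=(\nabla_{y_i}g_i(y))_i$. All norms are Euclidean.

**Assumption 2.1** *The leader knows numbers $0<\mu<L$ such that, for all $y,y'$,*

$$\Big\|G(y)-G(y')-\frac{L+\mu}{2}(y-y')\Big\|\le\frac{L-\mu}{2}\|y-y'\|. \tag{2.2}$$

We set $\kappa=L/\mu$. We speak of the *potential case* if $G=\nabla g$ for some function $g$, as is always true for one follower. In that case (2.2) says exactly that $g$ is $\mu$-strongly convex with $L$-Lipschitz gradient [16, Theorem 2.1.12].

In general, (2.2) says that simultaneous gradient play with step $2/(L+\mu)$ contracts at rate $(\kappa-1)/(\kappa+1)$. It implies that $G$ is $\mu$-strongly monotone and $L$-Lipschitz. Conversely, every strongly monotone Lipschitz map satisfies it with suitable, possibly worse, constants.

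The followers therefore have a unique equilibrium $y(x)$, the solution of $G(y)+x=0$. The leader's problem is

$$\Pi^*=\max_{x\in\mathcal X}\ \Pi(x),\qquad \Pi(x):=\langle x,y(x)\rangle . \tag{2.3}$$

She does not know $G$. An *offer* consists of announcing some $x$ and observing $y(x)$.

We measure prices in units of $\sqrt{\mu L}$. Thus, from now on, $L=k$ and $\mu=1/k$, and we write

$$k=\sqrt\kappa,\qquad \gamma=\frac{k+1/k}{2},\qquad \rho=\frac{k-1}{k+1}=\sqrt{\frac{\gamma-1}{\gamma+1}} .$$

Note that $\beta=1/(1-\rho^2)$.

Let $\mathcal S_k$ be the class of $(1/k)$-strongly convex functions on $\mathbb R^n$ with $k$-Lipschitz gradient. This class is preserved by conjugation. Hence, in the potential case,

$$y(x)=-\nabla V(x),\qquad V(x):=g^*(-x),\qquad V\in\mathcal S_k, \tag{2.4}$$

and every $V\in\mathcal S_k$ arises from some follower.

### 2.2 The response map

Let $\Delta x$ and $\Delta y$ be the differences between two offers and between their responses. After squaring, (2.2) reads

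$$\|\Delta x\|^2+2\gamma\langle\Delta x,\Delta y\rangle+\|\Delta y\|^2\le0 .$$

This is equivalent to each of the inequalities

$$\|\Delta y+\gamma\Delta x\|\le(1+\gamma)\rho\,\|\Delta x\|,\qquad \|\Delta x+\Delta y\|\le\rho\,\|\Delta x-\Delta y\| . \tag{2.5}$$

The second one leads to a version of Minty's parametrization [12].

**Lemma 2.2** *Let $S:\mathbb R^n\to\mathbb R^n$ be $\rho$-Lipschitz. Then*

$$G(S(d)-d)=-(S(d)+d),\qquad d\in\mathbb R^n,$$

*defines a map $G$ satisfying Assumption 2.1. The offer $S(d)+d$ earns $\|S(d)\|^2-\|d\|^2$. If $S$ is a gradient, so is $G$.*

**Proof.** Since $\rho<1$, the map $d\mapsto S(d)-d$ is a bijection, so $G$ is well defined. The pairs $x=S(d)+d$, $y=S(d)-d$ satisfy the second inequality in (2.5), and $\langle x,y\rangle=\|S(d)\|^2-\|d\|^2$.

If $S=\nabla\Theta$, put

$$g(y)=-\tfrac12\|y\|^2+\max_d\big\{2\Theta(d)-\|d\|^2-2\langle y,d\rangle\big\}.$$

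The maximand is strongly concave, and its maximizer solves $y=S(d)-d$. Hence $g$ is differentiable and $\nabla g(y)=-y-2d=G(y)$. ∎

**Remark 2.3** Local optimality is a weak guarantee for (2.3). Take $n=1$ and a small $\nu>0$. Let $y(x)=k(2-x)$ for $x\le1+\nu$, continued with slope $-1/k$ afterwards. Then $x=1$ is a strict local maximizer with payoff $k$. As $\nu\downarrow0$, we have $\Pi^*\to k(k+1/k)^2/4$. The share earned at $x=1$ therefore tends to $4\kappa/(\kappa+1)^2$.

## 3 Distributed Methods

### 3.1 A saddle function

Let $h\in\mathcal S_k$ and $P(z):=-\langle z,\nabla h(z)\rangle$. For $h=V$, this is the payoff $\Pi$. For $h=g$, it is the payoff as a function of the quantities. Define

$$\mathcal L(q,w)=\frac1\rho\Big[h(q+w)-h(kq+w)+\frac k2\|w-q\|^2-\frac1{2k}\|w-kq\|^2\Big], \tag{3.1}$$

and put $\omega^*=2k/(k+1)$.

**Lemma 3.1**

(a) *$\mathcal L$ is concave in $q$ and convex in $w$, and $\nabla\mathcal L$ is $16k^3$-Lipschitz.*

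(b) *For all $q$ and $w$, we have $P((k+1)q)\le\mathcal L(q,w)$.*

(c) *For all $q$ and all $\omega\in[0,\omega^*]$,*

$$\mathcal L(q,\omega q)\le\frac1\rho\int_{1+\omega}^{k+\omega}P(sq)\,\frac{ds}{s}.$$

**Proof.** (a) As functions of $q$, both $h(q+w)-\frac1{2k}\|w-kq\|^2$ and $\frac k2\|w-q\|^2-h(kq+w)$ are concave. The first is concave because $\nabla h$ is $k$-Lipschitz. The second is concave because $q\mapsto h(kq+w)$ is $k$-strongly convex. As functions of $w$, both are convex, with the roles of smoothness and strong convexity exchanged.

For the Lipschitz constant, write $h=\frac12\|\cdot\|^2+\tilde h$, where $\nabla\tilde h$ is $(k-1)$-Lipschitz. Then

$$\rho\mathcal L=\tilde h(q+w)-\tilde h(kq+w)-\frac{k^2-1}2\|q\|^2-2(k-1)\langle q,w\rangle+\frac{k^2-1}{2k}\|w\|^2 .$$

The gradient of this function has Lipschitz constant at most $(k-1)[2+(k^2+1)+(k+3)]\le8k^2(k-1)$. Division by $\rho$ gives at most $16k^3$.

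(b) Let $z=(k+1)q$. Strong convexity and smoothness give

$$h(q+w)\ge h(z)+\langle\nabla h(z),w-kq\rangle+\frac1{2k}\|w-kq\|^2,$$

$$h(kq+w)\le h(z)+\langle\nabla h(z),w-q\rangle+\frac k2\|w-q\|^2 .$$

Subtracting, we obtain $\rho\mathcal L(q,w)\ge-(k-1)\langle\nabla h(z),q\rangle=\rho P(z)$.

(c) At $w=\omega q$, the two quadratic terms in the bracket of (3.1) add up to

$$\frac{(k-1)\,\omega\,((k+1)\omega-2k)}{2k}\,\|q\|^2\le0 .$$

The other two terms give the integral, because $\frac{d}{ds}h(sq)=-P(sq)/s$. ∎

The total weight in (c) is

$$\alpha_\omega:=\frac1\rho\ln\frac{k+\omega}{1+\omega},$$

and $\alpha_{\omega^*}$ is the constant $\alpha$ of (1.1).

### 3.2 The algorithms

Algorithm 1 applies the extragradient method (see [14]) to the field $A=(-\nabla_q\mathcal L,\nabla_w\mathcal L)$, where

$$\rho\nabla_q\mathcal L=\nabla h(q+w)-k\nabla h(kq+w)-(k-1)w,$$

$$\rho\nabla_w\mathcal L=\nabla h(q+w)-\nabla h(kq+w)+(k-1/k)w-(k-1)q .$$

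For $h=V$, one evaluation of $A$ takes two offers, by (2.4). We write $\hat A$ for the value computed from possibly inexact gradients.

**Algorithm 1: Saddle point and ray search.**

**input:** a closed convex set $K\ni0$, a radius $R>0$, a number $\omega\in[0,\omega^*]$, and integers $N\ge1$ and $M\ge k$.

**output:** a finite set $\mathcal C$ of candidates.

**Initialization:** Let $Q=\{z/(k+1):z\in K,\ \|z\|\le R\}$, $Z=Q\times\omega Q$ and $v_0=(0,0)$.

**Step 1.** For $j=0,\dots,N-1$, compute

$$v_j'=\mathrm{Proj}_Z\Big(v_j-\frac{\hat A(v_j)}{16k^3}\Big),\qquad v_{j+1}=\mathrm{Proj}_Z\Big(v_j-\frac{\hat A(v_j')}{16k^3}\Big).$$

**Step 2.** Let $(\bar q,\bar w)=\frac1N\sum_{j<N}v_j'$.

**Return:** $\mathcal C=\{0\}\cup\{s_i\bar q:0\le i<M\}$, where $s_i=1+\omega+i(k-1)/M$.

All candidates, and all points at which $\nabla h$ is needed, lie in $(k+\omega)Q$. This set lies in the ball of radius $2R$. It is contained in $K$ if $K$ is a cone or if $\omega\le1$.

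Without a potential, $\mathcal L$ is not available, and we use a fixed point iteration instead.

**Algorithm 2: Price adjustment for Nash followers.**

**input:** an integer $N\ge1$.

**Initialization:** Let $x^0=0$, and write $T(x)=(\gamma x+y(x))/(1+\gamma)$.

**Step 1.** For $j=1,\dots,N$, offer $x^{j-1}$ and set $x^j=\mathrm{Proj}_{\mathcal X}\,T(x^{j-1})$.

**Return:** $x^N$.

## 4 Convergence Analysis

### 4.1 The potential case

**Proposition 4.1** *Let $h\in\mathcal S_k$, and suppose each gradient used in Algorithm 1 has error at most $\zeta\ge0$. Then, for every $z^*\in K$ with $\|z^*\|\le R$,*

$$\max_{z\in\mathcal C}P(z)\ \ge\ \frac{1-k/M}{\alpha_\omega}\Big(P(z^*)-\frac{40kR^2}{N}-\frac{45R\zeta}{\rho}\Big).$$

**Proof.** Put $H=16k^3$. The error in $\hat A$ is at most $\xi=3k\zeta/\rho$. Every $v\in Z$ satisfies $\|v\|^2\le5R^2/k^2$, so the diameter of $Z$ is at most $5R/k$.

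For $v\in Z$, the optimality conditions of the two projections give

$$\begin{aligned}\langle\hat A(v_j'),v_j'-v\rangle\le{}&\frac H2\big(\|v_j-v\|^2-\|v_{j+1}-v\|^2\big)+\langle\hat A(v_j')-\hat A(v_j),v_j'-v_{j+1}\rangle\\&-\frac H2\big(\|v_j'-v_j\|^2+\|v_j'-v_{j+1}\|^2\big).\end{aligned}$$

Replacing the three occurrences of $\hat A$ by $A$ costs at most $3\xi\cdot5R/k=45R\zeta/\rho$. After this replacement, the last two terms have a nonpositive sum, since $A$ is $H$-Lipschitz.

Write $v=(q,w)$ and $v_j'=(q_j',w_j')$. By Lemma 3.1(a),

$$\langle A(v_j'),v_j'-v\rangle\ge\mathcal L(q,w_j')-\mathcal L(q_j',w).$$

Averaging over $j$ and using Jensen's inequality, we get

$$\mathcal L(q,\bar w)-\mathcal L(\bar q,w)\le\delta:=\frac{40kR^2}{N}+\frac{45R\zeta}{\rho}\qquad\text{for all }(q,w)\in Z .$$

Choose $q=z^*/(k+1)$ and $w=\omega\bar q$. Let $s^*$ maximize $P(s\bar q)$ over $[1+\omega,k+\omega]$. Parts (b) and (c) of Lemma 3.1 yield

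$$P(z^*)\le\mathcal L(q,\bar w)\le\mathcal L(\bar q,\omega\bar q)+\delta\le\alpha_\omega P(s^*\bar q)+\delta .$$

If $P(s^*\bar q)<0$, the candidate $0$ proves the claim. Otherwise, take the largest $s_i\le s^*$, for which $s_i/s^*\ge1-k/M$. Since $h$ is convex, $P(s\bar q)/s$ is nonincreasing in $s$. Hence $P(s_i\bar q)\ge(1-k/M)P(s^*\bar q)$. ∎

**Theorem 4.2** *Let Assumption 2.1 hold with $G$ a gradient, and let $\varepsilon\in(0,1)$. With $O(\kappa^2/\varepsilon)$ deterministic offers, all in the cone $\mathcal X$, the leader finds $\hat x\in\mathcal X$ such that*

$$\Pi(\hat x)\ge(1-\varepsilon)\,\frac{\Pi^*}{\alpha(\kappa)} .$$

*The implied constant is absolute.*

**Proof.** Offer $0$, and let $b=\|\mathrm{Proj}_{\mathcal X}\,y(0)\|$. By (2.4),

$$\langle x,y(0)\rangle-k\|x\|^2\le\Pi(x)\le\langle x,y(0)\rangle-\|x\|^2/k .$$

Since $\mathcal X$ is a convex cone, $\langle x,y(0)\rangle\le b\|x\|$ on $\mathcal X$. So a maximizer of (2.3) exists and has norm at most $kb$. If $b=0$, return $0$. Otherwise, the point $x=\mathrm{Proj}_{\mathcal X}\,y(0)/(2k)$ shows that $\Pi^*\ge b^2/(4k)$.

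Run Algorithm 1 with

$$h=V,\quad K=\mathcal X,\quad R=kb,\quad\omega=\omega^*,\quad N=\lceil320\kappa^2/\varepsilon\rceil,\quad M=\lceil2k/\varepsilon\rceil .$$

Offer every candidate and keep the best. This takes at most $1+4N+M$ offers in all. Since $40kR^2\le160\kappa^2\Pi^*$, Proposition 4.1 with $\zeta=0$ gives $\Pi(\hat x)\ge(1-\varepsilon/2)^2\,\Pi^*/\alpha$. ∎

### 4.2 A constrained follower

Now let $\mathcal X=\mathbb R^n$, and let $y(x)$ minimize $g(y)+\langle x,y\rangle$ over a closed convex set $\mathcal Y$, where $g\in\mathcal S_k$. The follower's value function need no longer be strongly convex, so we work with quantities instead of prices. Steering a follower toward a target quantity by gradient steps on the price is an idea of Roth, Ullman and Wu [17].

**Theorem 4.3** *Suppose that $0\in\mathcal Y$. Suppose that the leader knows $\mathcal Y$, a ball $B(y^\circ,r)\subset\mathcal Y$ with $r>0$, and a number $R\ge\max\{r,\|y^\circ\|,k\|\nabla g(0)\|\}$. For $\varepsilon\in(0,1)$, she finds with $O_\kappa(R^2r^{-2}\varepsilon^{-3})$ deterministic offers a price $\hat x$ such that*

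$$\Pi(\hat x)\ge\frac{\Pi^*}{\alpha_1}-\varepsilon R^2,\qquad\text{where }\ \alpha_1=\frac1\rho\ln\frac{k+1}2<\alpha+\frac12 .$$

*If $\mathcal Y$ is a cone, $\alpha_1$ can be replaced by $\alpha$.*

**Proof.** Take $h=g$. Testing the follower's optimality condition at $0\in\mathcal Y$ gives

$$\Pi(x)\le-\langle\nabla g(y(x)),y(x)\rangle=P(y(x)). \tag{4.1}$$

Each $z\in\mathcal Y$ is the response to the offer $-\nabla g(z)$, which earns $P(z)$. Hence $\Pi^*=\max_{\mathcal Y}P$. Since $P(z)\le(R\|z\|-\|z\|^2)/k$, a maximizer has norm at most $R$, and $\Pi^*\le R^2$.

We apply Algorithm 1 with $K=\mathcal Y$. We take $\omega=1$ in general and $\omega=\omega^*$ for a cone. It remains to simulate the gradient at points $z\in\mathcal Y$ with $\|z\|\le2R$.

Fix $\nu\in(0,1)$ and let $z_\nu=(1-\nu)z+\nu y^\circ$, so that $B(z_\nu,\nu r)\subset\mathcal Y$. The price $\tilde x=-\nabla g(z_\nu)$ has response $z_\nu$ and norm at most $3kR$. Starting from $x^0=0$, iterate

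$$x^{j+1}=x^j+(y(x^j)-z_\nu)/k .$$

Strong convexity gives $\langle x^j-\tilde x,y(x^j)-z_\nu\rangle\le-\|y(x^j)-z_\nu\|^2/k$. Therefore

$$\|x^{j+1}-\tilde x\|^2\le\|x^j-\tilde x\|^2-\|y(x^j)-z_\nu\|^2/k^2 .$$

Within $1+9k^4R^2/(\nu r)^2$ offers we thus observe $\|y(x^j)-z_\nu\|<\nu r$. This response is interior to $\mathcal Y$, so $x^j=-\nabla g(y(x^j))$. Also $\|y(x^j)-z\|\le4\nu R$. Consequently,

$$\|x^j+\nabla g(z)\|\le4k\nu R,\qquad \Pi(x^j)=P(y(x^j))=P(z)+O(k\nu R^2).$$

Use this procedure for every gradient and every candidate, and keep the best price found. Proposition 4.1, with $N,M=\Theta_\kappa(1/\varepsilon)$ and $\nu=\Theta_\kappa(\varepsilon)$, gives the guarantee and the number of offers. Finally,

$$\alpha_1-\alpha=\frac1\rho\ln\Big(1+\frac{(k-1)^2}{2k(k+3)}\Big)\le\frac{k^2-1}{2k(k+3)}<\frac12 .\qquad∎$$

For $\mathcal Y=\mathbb R^n_+$ one can take $r=R/\sqrt n$, which gives $O_\kappa(n/\varepsilon^3)$ offers.

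### 4.3 Nash followers

We return to the unconstrained followers of Section 2.1.

**Theorem 4.4** *Let Assumption 2.1 hold, and let $\varepsilon\in(0,1)$. With $N=\lceil k\ln(10k/\varepsilon)\rceil$ offers, Algorithm 2 returns $x^N\in\mathcal X$ such that*

$$\Pi(x^N)\ge(1-\varepsilon)\,\frac{\Pi^*}{\beta(\kappa)} .$$

**Proof.** By (2.5), $T$ is $\rho$-Lipschitz. So $\mathrm{Proj}_{\mathcal X}\circ T$ has a fixed point $x^\circ$, and $\|x^j-x^\circ\|\le\rho^j\|x^\circ\|$. The vector

$$p=y(x^\circ)-x^\circ=(1+\gamma)(T(x^\circ)-x^\circ)$$

lies in the polar cone of $\mathcal X$.

For $x\in\mathcal X$, define $\sigma$ and $d$ by $x=\sigma+d$ and $y(x)-p=\sigma-d$. The second inequality in (2.5), applied to $x$ and $x^\circ$, gives $\|\sigma-x^\circ\|\le\rho\|d\|$. Hence

$$\Pi(x)\le\langle x,y(x)-p\rangle=\|\sigma\|^2-\|d\|^2\le(\|x^\circ\|+\rho\|d\|)^2-\|d\|^2\le\beta\|x^\circ\|^2 .$$

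On the other hand, projection onto a cone gives $\langle x^j,T(x^{j-1})\rangle=\|x^j\|^2$. Thus

$$\Pi(x^j)=\|x^j\|^2+(1+\gamma)\langle x^j,T(x^j)-T(x^{j-1})\rangle .$$

We have $(1-\rho^j)\|x^\circ\|\le\|x^j\|\le2\|x^\circ\|$, $\|T(x^j)-T(x^{j-1})\|\le2\rho^j\|x^\circ\|$ and $1+\gamma\le2k$. It follows that $\Pi(x^j)\ge(1-10k\rho^j)\|x^\circ\|^2$. Since $\rho\le e^{-1/k}$, the choice of $N$ completes the proof. ∎

## 5 Lower Bounds

We construct a reference instance in which no offer earns more than $1$. We then modify it inside a cone around a random direction $u$ to create a better offer. In the potential case the modified map must remain a gradient with the same Lipschitz constant. For this we use the extension theorem of Wells [20]; see also [1].

**Proposition 5.1 (Wells)** *Let $E\subset\mathbb R^n$, $\Theta:E\to\mathbb R$ and $S:E\to\mathbb R^n$. There is a function on $\mathbb R^n$ with $\rho$-Lipschitz gradient, with values $\Theta$ and gradients $S$ on $E$, if and only if, for all $d,d'\in E$,*

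$$\Big|\Theta(d)-\Theta(d')-\tfrac12\langle S(d)+S(d'),d-d'\rangle\Big|\le\frac\rho4\|d-d'\|^2-\frac1{4\rho}\|S(d)-S(d')\|^2. \tag{5.1}$$

**Lemma 5.2** *Let $a$ be $\alpha$ or $\beta$, and let $0<\eta<a-1$. There are constants $0<t<m$ and $c_0>0$, depending only on $\kappa$, $a$ and $\eta$, with the following property. For orthonormal $e,u\in\mathbb R^n$ there are $\rho$-Lipschitz maps $S_0$ and $S_u$, with $S_0$ independent of $u$, such that:*

(i) *$\|S_0(d)\|^2-\|d\|^2\le1$ for all $d$;*

(ii) *$S_u(tu)=me$ and $m^2-t^2=a-\eta$;*

(iii) *$S_u(d)=S_0(d)$ whenever $\langle u,d\rangle\le c_0\|d\|$.*

*For $a=\alpha$, both maps are gradients. For $a=\beta$, both take values in $\mathbb Re$, and the unit vectors $e,u$ need not be orthogonal.*

**Proof.** *The case $a=\beta$.* Put $m=\beta$, $t^2=\rho^2\beta^2+\eta$ and $c_0=\sqrt\eta/t$. Define

$$S_0\equiv e,\qquad S_u(d)=\big(1+\rho\max\{0,\ \rho\beta-\|d-tu\|\}\big)e .$$

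Property (i) is clear, and (ii) follows from $1+\rho^2\beta=\beta$. If $\langle u,d\rangle\le c_0\|d\|$, then

$$\|d-tu\|^2\ge(\|d\|-\sqrt\eta)^2+\rho^2\beta^2,$$

which gives (iii).

*The case $a=\alpha$.* Define $\theta>0$ by $\tanh\theta=\rho/(2-\rho^2)$. Then

$$e^{2\theta}=\frac{(1+\rho)(2-\rho)}{(1-\rho)(2+\rho)}=\frac{k(k+3)}{3k+1},$$

so $\alpha=2\theta/\rho$. In particular $\alpha>1$. Put

$$\tau_1=\sinh\theta,\qquad m=\frac{2\tau_1}{\rho}=\cosh\theta+\rho\tau_1,$$

$$s(\tau)=\sqrt{1+\min\{\tau^2,\tau_1^2\}},\qquad I(\tau)=\int_0^\tau s(\tau')\,d\tau' .$$

We have $1\le s\le m$, and $|s'|\le\tanh\theta\le\rho$ almost everywhere. Let

$$\Theta_0(d)=I(\langle e,d\rangle),\qquad S_0(d)=\nabla\Theta_0(d)=s(\langle e,d\rangle)e .$$

This map is $\rho$-Lipschitz and satisfies (i).

We shall keep these values and gradients on $E_0=\{d:\langle u,d\rangle\le c_0\|d\|\}$, and prescribe the value $0$ and the gradient $me$ at $tu$. Pairs of points in $E_0$ satisfy (5.1) by the necessity part of Proposition 5.1. For $d\in E_0$ and $d'=tu$, write $\tau=\langle e,d\rangle$. Since $u\perp e$, condition (5.1) becomes

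$$\Gamma(\tau):=\frac4\rho|F(\tau)|+\frac{(m-s(\tau))^2}{\rho^2}\le\|d-tu\|^2,\qquad F(\tau):=\frac{(m+s(\tau))\tau}2-I(\tau). \tag{5.2}$$

To bound $\Gamma$, consider

$$D(\tau)=\frac4\rho F(\tau)+\frac{(m-s(\tau))^2}{\rho^2}-\tau^2 .$$

Almost everywhere,

$$D'(\tau)=\frac2\rho\Big(1-\frac{s'(\tau)}\rho\Big)\big(m-s(\tau)-\rho\tau\big).$$

The middle factor is nonnegative. The last factor is nonincreasing and vanishes at $\tau_1$. Hence $D$ attains its maximum at $\tau_1$. From $I(\tau_1)=(\tau_1\cosh\theta+\theta)/2$ we get $F(\tau_1)=(m\tau_1-\theta)/2$, and so

$$\max D=\frac{2m\tau_1}{\rho}-\frac{2\theta}\rho=m^2-\alpha .$$

This number is nonnegative, because $D(0)\ge0$.

Since $F$ is odd and $s$ is even, $\Gamma(\tau)=\tau^2+\max\{D(\tau),D(-\tau)\}$. Also $|F(\tau)|\le m|\tau|$, because $1\le s\le m$. Using $|\tau|\le\|d\|$, we obtain the two bounds

$$\Gamma(\tau)\le\|d\|^2+m^2-\alpha,\qquad \Gamma(\tau)\le\frac{4m\|d\|}\rho+\frac{m^2}{\rho^2}. \tag{5.3}$$

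Now set $t^2=m^2-\alpha+\eta$ and $c_0=\rho\eta/(12m^2)$. Then $0<t<m$ and $c_0<1$, so $tu\notin E_0$. Let $d\in E_0$.

If $\|d\|\le6m/\rho$, then $2t\langle u,d\rangle\le\eta$, and hence $\|d-tu\|^2\ge\|d\|^2+m^2-\alpha$.

If $\|d\|>6m/\rho$, then

$$\|d-tu\|^2\ge\Big(\|d\|-\frac m\rho\Big)^2\ge\frac{4m\|d\|}\rho+\frac{m^2}{\rho^2}.$$

In both cases (5.3) gives (5.2). Proposition 5.1 now provides an extension from $E_0\cup\{tu\}$, and its gradient is the required map $S_u$. ∎

**Theorem 5.3** *Fix $\kappa>1$. Let $a$ be $\alpha(\kappa)$ or $\beta(\kappa)$, and let $0<\eta<a-1$. There is $c>0$, independent of $n$, with the following property.*

*Let $n\ge2$, and consider any randomized method that makes at most $N$ offers in $\mathbb R^n$ and returns a price $\hat x$. There are an instance satisfying Assumption 2.1 and a price $x^*\ge0$ with $y(x^*)\ge0$ such that*

$$\Pi(x^*)=a-\eta,\qquad \mathrm{Prob}\{\Pi(\hat x)>1\}\le(N+1)e^{-cn}.$$

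*For $a=\alpha$, the instance has a single follower, and the statement also holds when he is confined to $\mathcal Y=\mathbb R^n_+$. For $a=\beta$, it has $n$ scalar followers; two followers suffice if the sign conditions on $x^*$ and $y(x^*)$ are dropped.*

**Proof.** Let $n'=2\lfloor n/2\rfloor$, and let $\xi_1,\dots,\xi_{n'/2}$ be independent uniform signs. Put

$$e=\frac{(1,\dots,1)}{\sqrt{n'}},\qquad u=\frac{(\xi_1,-\xi_1,\xi_2,-\xi_2,\dots)}{\sqrt{n'}},$$

with last coordinate $0$ in both vectors if $n$ is odd. These vectors are orthonormal. For each fixed $d$, Hoeffding's inequality gives

$$\mathrm{Prob}\{\langle u,d\rangle>c_0\|d\|\}\le\exp(-n'c_0^2/4)\le\exp(-nc_0^2/8). \tag{5.4}$$

Let $G_0$ and $G_u$ be the maps obtained from Lemmas 5.2 and 2.2. Under $G_u$, the offer $x^*=me+tu$ has response $me-tu$ and earns $a-\eta$. Both vectors are nonnegative, because $t<m$.

Fix the random seed of the method and run it against $G_0$. Count its output as one more offer. Write the responses as $y^j=S_0(d^j)-d^j$; the points $d^j$ do not depend on $u$. Put $c=c_0^2/8$. By (5.4) and (iii), outside an event of probability at most $(N+1)e^{-cn}$, we have $G_u(y^j)=G_0(y^j)$ for every $j$.

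With or without the constraint, whether $y$ is the response to $x$ depends only on $x$, $y$ and $G(y)$. By induction on the offers, the run against $G_u$ is then identical to the run against $G_0$. If $y^j$ is the response to $\hat x$, then

$$\Pi(\hat x)\le-\langle G_0(y^j),y^j\rangle=\|S_0(d^j)\|^2-\|d^j\|^2\le1 .$$

The first step is an equality without constraints and follows from (4.1) with them. Averaging over the seed and $u$ yields one $u$ for which the stated probability bound holds.

It remains to identify the followers. For $a=\alpha$, the map $G_u$ is a gradient. For $a=\beta$, give follower $i$ the cost

$$g_i(y)=\int_0^{y_i}(G_u)_i(s,y_{-i})\,ds .$$

To obtain two followers, repeat the argument with $e$ equal to the first coordinate vector. Then $(G_u)_i(y)=y_i$ for $i\ge2$, so these coordinates can be assigned to one follower with cost $\frac12\sum_{i\ge2}y_i^2$. ∎

**Remark 5.4** The single-follower instances satisfy $k\|\nabla g(0)\|\le k\|x^*\|+\kappa\|y(x^*)\|\le4\kappa m$. For them, $R$ in Theorem 4.3 can be chosen independently of $n$, so the additive error $\varepsilon R^2$ can be made an arbitrarily small constant. The factor $\alpha$ in that theorem is therefore sharp for $\mathcal Y=\mathbb R^n_+$.

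## 6 Applications to Oligopolistic Markets

Consider the Stackelberg-Nash-Cournot model [18] with $n$ markets and $J$ followers. The leader supplies $x\in\mathbb R^n_+$ at constant unit costs $c_0\in\mathbb R^n$. Follower $i$ supplies $y_i\in\mathbb R^n$ at cost $c_i(y_i)$, where $c_i:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is closed, proper and convex. These costs are unknown to the leader. They may be nonsmooth, couple the markets, and include capacity or nonnegativity constraints.

With $Y=\sum_iy_i$, the market prices are $p=\bar p-x-Y$. The leader observes the prices $p(x)$ at the followers' equilibrium and earns $\langle x,p(x)-c_0\rangle$. The oligopoly examples of [21] have $n=1$, linear costs, and $J=1$ or $J=3$.

**Corollary 6.1** *For $\varepsilon\in(0,1)$, the leader secures $(1-\varepsilon)/\alpha(J+1)$ of her global Stackelberg profit after $O(J^2/\varepsilon)$ tentative supply decisions. Over the class of all closed proper convex costs on $\mathbb R^n$, including those that allow negative supplies, every fixed factor smaller than $\alpha(J+1)$ requires $e^{\Omega(n)}$ decisions.*

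**Proof.** The equilibrium conditions are

$$0\in\partial c_i(y_i)+y_i+Y+x-\bar p,\qquad i=1,\dots,J. \tag{6.1}$$

As usual for linear demand [13], they are the optimality conditions of a potential. Here the potential is the strongly convex objective in

$$W(x)=\min_{y_1,\dots,y_J}\ \sum_i\Big(c_i(y_i)+\tfrac12\|y_i\|^2\Big)+\tfrac12\|Y\|^2+\langle x-\bar p,Y\rangle .$$

The function $W$ is concave, and $\nabla W(x)=Y(x)$. By (6.1) and the monotonicity of $\partial c_i$,

$$-\langle\Delta x,\Delta Y\rangle\ge\sum_i\|\Delta y_i\|^2+\|\Delta Y\|^2\ge\Big(1+\frac1J\Big)\|\Delta Y\|^2 .$$

So $\nabla W$ is $J/(J+1)$-Lipschitz. It follows that

$$U(x)=\tfrac12\|x\|^2+W(x)-\langle\bar p-c_0,x\rangle$$

is $1/(J+1)$-strongly convex with $1$-Lipschitz gradient, and $p(x)-c_0=-\nabla U(x)$. With $k=\sqrt{J+1}$, the function $V=kU$ belongs to $\mathcal S_k$. Theorem 4.2 applies with $\mathcal X=\mathbb R^n_+$.

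Conversely, given $V\in\mathcal S_k$, define $U=V/k$ and recover $W$ from the last display. Then $W$ is concave with $J/(J+1)$-Lipschitz gradient. Hence $W(x)=\min_Y\{\varphi(Y)+\langle x,Y\rangle\}$ for a closed proper $(1+1/J)$-strongly convex function $\varphi$. Give every follower the convex cost $\bar c$ defined by

$$J\,\bar c(Y/J)=\varphi(Y)-\tfrac12\Big(1+\frac1J\Big)\|Y\|^2+\langle\bar p,Y\rangle .$$

The unique equilibrium is symmetric and produces this $W$. Theorem 5.3 now gives the lower bound. ∎

In any number of markets, the leader can thus secure more than 98% of her equilibrium profit against one follower, and more than 93% against three. Table 1 compares the two thresholds with the example of Remark 2.3.

Table 1: Shares of the global optimum (rounded)

| $\kappa$ | Potential case, $1/\alpha$ | Nash followers, $1/\beta$ | Local maximizer of Remark 2.3 |
|---|---|---|---|
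| 2 | 0.983 | 0.971 | 0.889 |
| 4 | 0.935 | 0.889 | 0.640 |
| 9 | 0.851 | 0.750 | 0.360 |
| 100 | 0.571 | 0.331 | 0.039 |
| $10^4$ | 0.277 | 0.039 | 0.0004 |

## 7 Conclusions

For linear pricing against unconstrained followers satisfying Assumption 2.1, the exchange of tentative decisions has an exact threshold. Any share of the equilibrium payoff below it can be secured with a number of offers independent of the dimension. Any fixed share above it needs exponentially many offers. The threshold is $1/\alpha(\kappa)$ when the followers have a potential and $1/\beta(\kappa)$ in general.

For a follower with general known convex constraints as in Theorem 4.3, we have located the best factor only between $\alpha$ and $\alpha+\frac12$. Its exact value remains open, as do the cases of unknown constraints and of nonlinear leader costs.
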